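# The Critical Period of Excitation for Adaptive Algorithms with Nonlinear Data Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonlinear data function allows specially constructed periodic inputs to destabilize the LMS algorithm. We show that for long filters this instability is typical of random periodic inputs, up to a sharply defined critical period. The input is a periodically repeated i.i.d. word passed through a fixed channel of finite memory. The data and their nonlinear image are assumed to have zero means, finite moments of all orders, a real and positive cross spectrum, and coherence below one. With $N\to\infty$ taps, period $t\ge N$, and step sizes up to $t^{-1-\epsilon}$, the probability of local stability jumps from zero to one at $t\sim N\ln N/\mathcal I(q)$. Here $q$ is the signal-to-distortion ratio of the nonlinearity at its worst frequency, and $\mathcal I$ is a universal function defined by an extremal problem for band-limited signals. The error function needs only a positive slope at the origin. The proof locates the left edge of the spectrum of a nonsymmetric random Toeplitz matrix. Examples include the signed regressor algorithm with white or colored Gaussian data, the cubed data algorithm, and uniform quantization.**

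## I. Introduction

Many adaptive filters replace the data in the least mean square (LMS) update by a signed, quantized, or otherwise distorted copy [1]–[4]. Sethares [4] showed that for periodic inputs and slow adaptation, local stability is decided by the eigenvalues of an excitation matrix. He also constructed, for essentially every nonlinear data function, an input that puts one of these eigenvalues in the left half plane. That input consists of two specially chosen values, and it is remarked in [4] that instability should be very unlikely when the data function is close to linear.

The stochastic theory is also reassuring. When the filter length is fixed and the excitation matrix is replaced by its expectation, white and Gaussian inputs give stability [3], [5]. These results do not say how likely it is that an actual record of data, used repeatedly for training, will destabilize the algorithm.

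This paper determines that probability for long filters. Under the assumptions of Section IV-A, a filter with $N$ taps has the critical period
$$t_c=\frac{N\ln N}{\mathcal I(q)}.$$
For any fixed $\delta>0$, with probability tending to one, slow adaptation is unstable if $N\le t\le(1-\delta)t_c$, and is locally exponentially stable if $t\ge(1+\delta)t_c$. The input distribution, the channel, and the nonlinearity enter only through the signal-to-distortion ratio $q$. Thus no fixed number of samples per tap suffices as the filter grows, however mild the nonlinearity and even if the input is white.

The mechanism is easiest to see in the frequency domain. At each spectral line of the input, the distortion may reverse the direction of adaptation. The filter resolves about $N$ bands and averages $t/N$ lines in each. A band is reversed with probability about $\exp(-\mathcal I t/N)$, and one reversed band is enough.

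The closest work on random matrices is that of Sen and Virág [6], who traced the top eigenvalue of a symmetric random Toeplitz matrix to rare clusters of Fourier coefficients. We borrow this picture. Extreme singular values of rectangular Toeplitz and circulant matrices are studied in [7] and [8]. These problems are Hermitian, so one test vector suffices to exhibit an extreme eigenvalue. The excitation matrix is not normal, and a test vector shows only transient growth. The main additional step is to prove that a reversed band produces a true eigenvalue.

Section II describes the model, and Section III collects the tools. Section IV derives the critical period. Section V estimates $\mathcal I$, Section VI works out examples, and Section VII concludes.

## II. Problem Formulation

As in [4], the parameter error $W_k\in\mathbb R^N$ obeys
$$W_{k+1}=W_k-\mu F(X_k)\,g(X_k^TW_k),\tag{2.1}$$
where $X_k=(x_k,\dots,x_{k-N+1})^T$, the data function $F$ applies a scalar function $f$ to each entry, and $g$ is the error function.

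Let $s_1,\dots,s_t$ be i.i.d., with $t=t(N)\ge N$, and extend this word periodically. Set
$$x_k=\mathcal C(s_k,\dots,s_{k-m}),\qquad y_k=f(x_k).$$
The law of $s_k$, the memory $m$, and the measurable functions $\mathcal C,f,g$ do not depend on $N$. The normalized excitation matrix is
$$M=\frac1t\sum_{k=1}^tF(X_k)X_k^T.\tag{2.2}$$
For $t>2m$, the cross spectrum $S_{yx}(\omega)=\sum_{|l|\le m}\mathbb E[y_lx_0]e^{-il\omega}$ does not depend on $t$. The spectra $S_x$ and $S_y$ are defined likewise.

*Example 1 (Signed Regressor):* The input is white and Gaussian, and $f=\operatorname{sgn}$.

*Example 2 (Cubed Data [1]):* The input is white and Gaussian, and $f(x)=x^3$.

*Example 3 (Quantized Data):* The input is i.i.d. uniform on $[-1,1]$, and $f$ rounds to the midpoint of one of $2^b$ equal intervals.

*Example 4 (Colored Data):* The input is a Gaussian moving average with $S_x>0$, and $f$ is odd, sign preserving, polynomially bounded, and not almost everywhere linear.

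An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. The letter $C$ denotes positive constants independent of $N$. For matrices, $\operatorname{Re}T=(T+T^*)/2$, and $\|\cdot\|_1$ is the trace norm.

## III. Background

### A. Toeplitz Matrices and Band-Limited Functions

For real $u$, let $e(u)=N^{-1/2}(e^{-2\pi inu/N})_{n=0}^{N-1}$. For $w\in\mathbb C^N$, let $\hat w(u)=e(u)^*w$, so that $\int_0^N|\hat w|^2du=\|w\|^2$. An $N$-periodic complex measure $\nu$ defines the Toeplitz matrix
$$T(\nu)=\int_{[0,N)}e(u)e(u)^*\,d\nu(u).$$
Let $\mathcal B_b\subset L^2(\mathbb R)$ consist of the functions $\phi(u)=\int_0^b\tilde\phi(v)e^{2\pi iuv}dv$ with $\tilde\phi\in L^2$.

A *cell* is an interval $[n,n+1)$ with $n$ an integer. A measure is *$B$-bounded* if its total variation on each cell is at most $B$. Write $\|\nu\|_*$ for the supremum of $|\nu([n,u])|$ over integers $n$ and $n\le u<n+1$. Integration by parts gives, on every cell,
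$$\Big|\int h\,d\nu\Big|\le\|\nu\|_*\int(|h|+2|h'|)\,du.\tag{3.1}$$
Since $\|\phi'\|\le2\pi b\|\phi\|$ on $\mathcal B_b$, and similarly for $\hat w$, summing over cells yields
$$\|T(\nu)\|\le52\|\nu\|_*,\qquad\Big|\int\phi\bar\psi\,d\nu\Big|\le52\|\nu\|_*\|\phi\|\|\psi\|\quad(\phi,\psi\in\mathcal B_2).\tag{3.2}$$

### B. Moment Bounds and Gaussian Approximation

Let $Q$ be a function of $s_1,\dots,s_t$, and let $Q^{(i)}$ be its value after $s_i$ is resampled. Burkholder's and Minkowski's inequalities give, for $r\ge2$,
$$\|Q-\mathbb EQ\|_{L^r}^2\le C_r\sum_i\|Q-Q^{(i)}\|_{L^r}^2.$$
Resampling changes at most $m+1$ entries of $x=(x_k)_1^t$ and $y=(y_k)_1^t$. If these have zero means and all moments, then
$$\|a^Tx\|_{L^r}+\|a^Ty\|_{L^r}\le C_r\|a\|,\qquad\|y^TAx-\mathbb Ey^TAx\|_{L^r}\le C_r\|A\|_F.\tag{3.3}$$
The second bound follows from the first by Hölder's inequality and the identity $y^TAx-y'^TAx'=(y-y')^TAx+y'^TA(x-x')$.

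We also use Zaitsev's theorem [9], in the coupling form provided by [10]. A sum $V$ of independent zero-mean vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled, for any given $\delta>0$, with a zero-mean Gaussian vector $V^\circ$ of the same covariance so that
$$\mathbb P(\|V-V^\circ\|>\delta)\le Cd^{5/2}\exp\{-\delta/(Cd^{5/2}b)\}.\tag{3.4}$$
Here $C$ is an absolute constant.

### C. Perturbations of Bounded Trace Norm

The next lemma is a standard use of perturbation determinants.

*Lemma 1:* Suppose that $\|T_0\|\le C_0$, $\|K\|_1\le C_0$, and $\operatorname{Re}T_0\ge\lambda_*+2\Delta$ with $\Delta>0$. There are $C$ and $r$, depending only on $C_0,\lambda_*,\Delta$, such that $T_0+K$ has at most $r$ eigenvalues in $\operatorname{Re}z\le\lambda_*+\Delta/2$, and
$$\|(T_0+K-z)^{-1}\|\le C\min\{1,\operatorname{dist}(z,\operatorname{spec}(T_0+K))\}^{-r}\qquad(\operatorname{Re}z\le\lambda_*).$$

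*Proof:* In the half plane $\operatorname{Re}z<\lambda_*+\Delta$, the matrix $V(z)=(T_0-z)^{-1}K$ has trace norm at most $C_0/\Delta$. The zeros of $d(z)=\det(I+V(z))$ are the eigenvalues of $T_0+K$ in this half plane. Multiplying singular values gives
$$|d|\le e^{C_0/\Delta},\qquad\|(I+V)^{-1}\|\le e^{C_0/\Delta}/|d|.$$
Also $|d(z_0)|\ge1/2$ at a fixed point $z_0$ far to the left.

Fix a closed disk in the half plane whose interior contains $z_0$ and the set $\{\operatorname{Re}z\le\lambda_*+\Delta/2,\ |z|\le2C_0+1\}$. Jensen's formula bounds the number of zeros in the disk. After their Blaschke product is divided out, Harnack's inequality bounds the modulus of the quotient from below on that set. This proves the assertion for $|z|\le2C_0+1$. For larger $|z|$ it is immediate. ∎

## IV. Persistence of Excitation for Random Periodic Inputs

### A. Assumptions

We assume throughout that

a) $g(0)=0$, $g$ is differentiable at $0$, and $g'(0)>0$;

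b) $x_k$ and $y_k$ have zero means and finite moments of all orders;

c) $S_{yx}$ is real, and $0<S_{yx}<\sqrt{S_xS_y}$ at every frequency.

For i.i.d. inputs, c says that the correlation coefficient $\rho$ of $x_k$ and $f(x_k)$ lies in $(0,1)$. This holds whenever $f$ is sign preserving and $f(x_k)$ is not almost surely a fixed multiple of $x_k$.

Define the signal-to-distortion ratio
$$q=\min_\omega q(\omega),\qquad q(\omega)=\frac{S_{yx}^2}{S_xS_y-S_{yx}^2}.$$
Let $\mathcal P=\{|\phi|^2:\phi\in\mathcal B_1,\ \|\phi\|=1\}$. Its members satisfy $0\le p\le1$ and $\int p=1$. Define
$$\boxed{\ \mathcal I(q)=\inf_{p\in\mathcal P}\ \sup_{\theta>0}\int_{-\infty}^\infty\ln\big[1+q\,\theta p(u)\,(2-\theta p(u))\big]\,du\ }\tag{4.1}$$
where $\theta$ is restricted so that the bracket is positive everywhere. Lemma 8 shows, independently of this section, that $0<\mathcal I(q)<\infty$.

### B. Linearization and Averaging

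Put $\omega_j=2\pi j/t$, $L=t/N$, and $u_j=j/L$. Let $\hat x_j=t^{-1/2}\sum_kx_ke^{-ik\omega_j}$, define $\hat y_j$ likewise, and set $\xi_j=\hat y_j\overline{\hat x_j}$. Parseval's identity gives
$$M=\frac1L\sum_{j=0}^{t-1}\xi_j\,e(u_j)e(u_j)^*,\qquad I=\frac1L\sum_{j=0}^{t-1}e(u_j)e(u_j)^*.\tag{4.2}$$
Since $\mathbb E\xi_j=S_{yx}(\omega_j)$, we have $\mathbb EM\ge S_0:=\min S_{yx}$.

Let $\Phi$ be the Jacobian at the origin of the map $W_1\mapsto W_{t+1}$, and let $\mu'=\mu g'(0)$. By linearization, the origin is locally exponentially stable if $\|\Phi\|<1$. It is unstable if $\Phi$ has an eigenvalue outside the unit circle.

*Lemma 2:* Fix $\epsilon>0$. W.h.p., $\|M\|\le t^{\epsilon/5}$, and for all $0<\mu\le t^{-1-\epsilon}$,
$$\Phi=I-\mu'tM_\mu,\qquad\|M_\mu-M\|\le t^{-\epsilon/2}.$$

*Proof:* By (3.3) and a union bound, all $|\hat x_j|$ and $|\hat y_j|$ are at most $t^{\epsilon/10}$ w.h.p. The $t\times N$ matrices $\mathbf X,\mathbf Y$ with rows $X_k^T,F(X_k)^T$ are submatrices of circulants, so their norms are then at most $t^{1/2+\epsilon/10}$.

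Let $\Gamma$ be the strictly lower triangular part of $\mathbf X\mathbf Y^T$. Over one period, the linearized errors $X_k^TW_k$ form the vector $(I+\mu'\Gamma)^{-1}\mathbf XW_1$. Hence
$$M_\mu=t^{-1}\mathbf Y^T(I+\mu'\Gamma)^{-1}\mathbf X,\qquad M=t^{-1}\mathbf Y^T\mathbf X.$$
Triangular truncation increases the norm by at most a factor $C\ln t$, as dyadic splitting shows. Thus $\|\mu'\Gamma\|\le Ct^{-4\epsilon/5}\ln t$, and the result follows. ∎

Very long periods can be handled directly. The norm of the Toeplitz matrix $M-\mathbb EM$ is at most the maximum modulus of its symbol, a trigonometric polynomial of degree less than $N$. This is at most twice the maximum over $8N$ equally spaced points. For $L\ge2$, each value of the symbol is a centered bilinear form with $\|A\|_F^2\le2/L$. By (3.3),
$$L>N^{1/1000}\quad\Longrightarrow\quad\operatorname{Re}M\ge S_0/2\ \text{ w.h.p.}\tag{4.3}$$
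In Sections IV-C to IV-F we therefore suppose that $L\le N^{1/1000}$, and that $L/\ln N\to\tau\in[0,\infty]$.

### C. A Gaussian Model for the Spectral Lines

The following scaling treats all values of $\tau$ together:
$$H=L+\ln N,\qquad c=\lim\frac LH,\qquad\kappa=\lim\frac{\ln N}H=1-c,$$
$$\nu=\frac1H\sum_{j\in\mathbb Z}\xi_j\delta_{u_j},\qquad\bar\nu=\mathbb E\nu,\qquad T=T(\nu)=\frac LHM.$$

Let $\xi_j^\circ$ and $\nu^\circ$ be the corresponding objects for jointly Gaussian sequences with the same means and covariances as $x,y$. These covariances are circulant. Consequently the $\xi_j^\circ$, $0\le j\le t/2$, are independent, and $\xi^\circ_{-j}=\overline{\xi_j^\circ}$. They have uniformly exponential tails. Put
$$\alpha=\tfrac12\big(\sqrt{S_xS_y}+S_{yx}\big),\qquad\beta=\tfrac12\big(\sqrt{S_xS_y}-S_{yx}\big).$$
Both are positive, even, continuous functions of $\omega$. For $0<j<t/2$, diagonalizing the correlation matrix of $(\hat x_j^\circ,\hat y_j^\circ)$ gives
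$$\xi_j^\circ=\alpha|a_j|^2-\beta|b_j|^2+2i\sqrt{\alpha\beta}\,\operatorname{Im}(b_j\bar a_j),\tag{4.4}$$
where $a_j,b_j$ are independent standard circular Gaussians, and $\alpha,\beta$ are evaluated at $\omega_j$. Therefore
$$\mathbb Ee^{-v\operatorname{Re}\xi_j^\circ}=e^{-\Lambda_{\omega_j}(v)},\qquad\Lambda_\omega(v)=\ln(1+\alpha v)+\ln(1-\beta v),\quad0\le v<1/\beta.\tag{4.5}$$

*Lemma 3:* On any fixed number of cells, $\nu$ and $\nu^\circ$ can be coupled so that, outside an event of negligible probability, $\nu-\nu^\circ$ has total variation $O(N^{-1/20})$ there. The bounds are uniform in the choice of cells.

*Proof:* The relevant $\hat x_j,\hat y_j$ have $d\le t^{1/500}$ real coordinates. Truncate $x_k,y_k$ at $t^{1/100}$ and recenter. By b, this changes the covariances negligibly, and changes the variables negligibly outside an event of negligible probability.

Cut the period into blocks of lengths between $t^{1/4}$ and $2t^{1/4}$, and delete the last $m$ terms of each block. There are at most $t^{3/4}$ deleted groups. They are independent, and each contributes at most $Ct^{-0.49}$ to a coordinate. By Hoeffding's inequality, their sum exceeds $t^{-1/10}$ with negligible probability.

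The retained blocks contribute independent vectors of norm at most $C\sqrt d\,t^{-0.24}$. By (3.4), their sum is within $t^{-1/10}$ of a Gaussian vector, except with negligible probability.

The deletion changes each covariance by $O(t^{-1/4})$. It therefore changes the square root of the covariance matrix by $O(\sqrt d\,t^{-1/8})$ in norm. Correcting the Gaussian vector for this costs at most another $t^{-1/10}$, except with negligible probability.

Finally, a Gaussian coordinate exceeds $\ln N$ with negligible probability. Hence $|\xi_j-\xi_j^\circ|\le N^{-1/20}$ for all the relevant $j$. A cell contains at most $L+1\le H$ lines. ∎

For $p\in\mathcal P$ and $0<\theta<1/(\beta(\omega)\|p\|_\infty)$, let $G_{\omega,p}(\theta)=\int\Lambda_\omega(\theta p(u))\,du$. Rescaling $v$ turns $\Lambda_\omega(v)$ into $\ln[1+q(\omega)v(2-v)]$. A different rescaling turns it into
$$\ln[1+(1+\rho)v]+\ln[1-(1-\rho)v],\qquad\rho^2=q(\omega)/(1+q(\omega)).$$
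Both this function and its domain increase with $\rho$. Thus $\mathcal I$ is nondecreasing, and
$$\inf_{\omega,p}\sup_\theta G_{\omega,p}(\theta)=\mathcal I(q).\tag{4.6}$$
For $k>0$ define
$$\ell(k)=\inf_{\omega,p}\sup_\theta\frac{cG_{\omega,p}(\theta)-k}\theta.\tag{4.7}$$
When $\kappa>0$, the number $\ell(\kappa)$ will turn out to be the left edge of the spectrum of $T$.

*Lemma 4:* The function $\ell$ is finite, continuous, strictly decreasing, and less than $cS_0$. It is positive for $k<c\mathcal I(q)$ and negative for $k>c\mathcal I(q)$. If $c=0$, then $\ell(k)=-k\max\beta$.

*Proof:* Each $\Lambda_\omega$ is concave, with $\Lambda_\omega(0)=0$ and $\Lambda_\omega'(0)=S_{yx}(\omega)$. So $G_{\omega,p}(\theta)\le\theta S_{yx}(\omega)$. Since $\theta$ is bounded for each $p$, this gives $\ell<cS_0$. All the $\Lambda_\omega$ are nonnegative on some interval $[0,\theta_0]$, so every supremum in (4.7) is at least $-k/\theta_0$.

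Restrict $k$ to a compact interval in $(0,\infty)$. The preceding bounds show that values of $\theta$ below some $\theta_->0$ can be ignored. For fixed $\theta$, $G_{\omega,p}(\theta)/\theta\to S_{yx}(\omega)$ uniformly as $\|p\|_\infty\to0$. Taking $\theta$ large and using $\ell<cS_0$, we see that functions $p$ with small maximum can also be ignored. For the remaining $p$, every admissible $\theta$ is below some $\theta_+$.

Thus $\ell$ is an inf-sup of affine functions with slopes in $[-1/\theta_-,-1/\theta_+]$. It is therefore continuous and strictly decreasing. By (4.6), it is nonnegative for $k<c\mathcal I(q)$, hence positive there, and it is negative for $k>c\mathcal I(q)$. The last assertion follows from $\max_{\mathcal P}\|p\|_\infty=1$. ∎

### D. Local Tests for Excitation

Fix $\kappa_*>0$, and put $\lambda_*=\ell(\kappa_*)$ and $\Delta=(cS_0-\lambda_*)/4>0$. Call a cell $[n,n+1)$ *irregular* for a measure $\nu'$ if
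$$|(\nu'-\bar\nu)([n,u])|>\Delta/52\quad\text{for some }u\text{ in the cell}.$$
Unless stated otherwise, the measure meant is $\nu$.

By Bernstein's inequality, a cell is irregular for $\nu^\circ$ with probability at most $CHe^{-H/C}\le N^{-4\gamma}$, for some fixed $\gamma\in(0,1/10)$. We choose $\gamma$ so that this holds even when the threshold is halved. Similarly, for a large constant $B$, the variation of $\nu^\circ$ on a cell exceeds $B-1$ with probability at most $N^{-2}$.

Put $D=N^\gamma$ and $r_0=\lceil1/\gamma\rceil$, and measure distances modulo $N$. Lemma 3 and union bounds show that w.h.p.:

P1) $\nu$ and $\bar\nu$ are $B$-bounded;

P2) no irregular cell lies within $4D$ of $0$ or $N/2$;

P3) no interval of length $D$ meets more than $r_0$ irregular cells.

For P3, there are $O(ND^{r_0})$ choices of $r_0+1$ cells not already excluded by P2. The cells in each choice are independent in the Gaussian model, so each choice has probability $O(N^{-4\gamma(r_0+1)})$.

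Given an integer $R$, a level $\lambda_2$, and a finite set $\mathcal F$ of functions, call $[n-R,n+R)$ the *window* of the integer site $n$. A measure $\nu'$ *passes* at $n$ if
$$\operatorname{Re}\int_{[n-R,n+R)}|\phi(u-n)|^2d\nu'(u)\ge\lambda_2\qquad\text{for all }\phi\in\mathcal F.$$

*Lemma 5:* Let $\kappa_1\ge\kappa_*$ and $\lambda_1<\ell(\kappa_1)$. There are $R,\lambda_2,\mathcal F$, independent of $N$, such that for large $N$:

i) an $N$-periodic, $B$-bounded measure $\nu'$ that passes at every site has $\operatorname{Re}T(\nu')\ge\lambda_1$;

ii) a measure passes at every site whose window contains none of its irregular cells;

iii) at a site whose window avoids $0$ and $N/2$, $\nu^\circ$ fails with probability at most $e^{-\kappa_1H}$, even if $\lambda_2$ is raised by $o(1)$.

*Proof:* Choose $\zeta\in(0,1)$ and $\lambda_2$ with $\lambda_1<\lambda_2<\ell((1+\zeta)\kappa_1)$, and put $\delta=(\lambda_2-\lambda_1)/4$. Let $\chi\in\mathcal B_\zeta$ be a Schwartz function of unit norm.

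i) Suppose that $\|w\|=1$ and $\operatorname{Re}w^*T(\nu')w<\lambda_1$. The functions $\phi_a(u)=\chi(u-a)\hat w(u)$ lie in $\mathcal B_{1+\zeta}$. By periodicity and Fubini's theorem, the integral over $a\in[0,N)$ of
$$\operatorname{Re}\int_{\mathbb R}|\phi_a|^2d\nu'+\delta\frac{\|(u-a)\phi_a\|^2}{\|u\chi\|^2}-(\lambda_1+\delta)\|\phi_a\|^2$$
equals $\operatorname{Re}w^*T(\nu')w-\lambda_1<0$. Choose $a$ at which the expression is negative. Normalizing $\phi_a$ and translating by $n=\lfloor a\rfloor$ gives a unit vector $\phi\in\mathcal B_{1+\zeta}$ with
$$\operatorname{Re}\int|\phi(u-n)|^2d\nu'<\lambda_1+\delta,\qquad\|u\phi\|\le C.$$
The second inequality uses (3.2), and $C$ does not depend on $w$ or $\nu'$.

The unit vectors in $\mathcal B_{1+\zeta}$ with $\|u\phi\|\le C$ form a compact subset of $L^2$. Let $\mathcal F$ be a finite $\delta/(104B)$-net in this set. Replacing $\phi$ by a nearest point of $\mathcal F$ changes the integral by at most $\delta$. By (3.1), restricting the integral to the window changes it by at most $\delta$ more if $R$ is large. Hence $\nu'$ fails at $n$.

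ii) By (3.2), the tested quantity is at least $cS_0\int_{-R}^R|\phi|^2-\Delta-o(1)$. For large $R$ this exceeds $\lambda_*$, and $\lambda_*>\lambda_2$.

iii) For $\phi\in\mathcal F$, write $p(u)=|\phi(u)|^2=(1+\zeta)p_1((1+\zeta)u)$ with $p_1\in\mathcal P$. Apply (4.7) to $p_1$ and change variables. For every $\omega$ this gives an admissible $\theta$ with
$$c\int\Lambda_\omega(\theta p)\,du-\lambda_2\theta>\kappa_1.$$
By compactness, finitely many $\theta$ serve all $\omega$, with uniform margins in this inequality and in admissibility. For large $R$, the integral may be restricted to $[-R,R]$.

By (4.5), the test with $\phi$ fails with probability at most
$$\exp\Big\{\theta\lambda_2H-\sum_j\Lambda_{\omega_j}(\theta p(u_j-n))\Big\},$$
where the sum is over the window. Uniformly in $n$, the sum equals $H[c\int_{-R}^R\Lambda_\omega(\theta p)\,du+o(1)]$ with $\omega=2\pi n/N$. Indeed, it is a Riemann sum if $c>0$, and has $o(H)$ bounded terms if $c=0$. The margin absorbs the sum over $\mathcal F$ and any $o(1)$ change in $\lambda_2$. ∎

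Take $\kappa_*=\kappa_1>\kappa$, so that $Ne^{-\kappa_1H}\to0$. Sites near $0$ and $N/2$ pass by P2 and ii. All other sites pass w.h.p. by iii and Lemma 3. Therefore
$$\kappa_1>\kappa,\quad\lambda_1<\ell(\kappa_1)\quad\Longrightarrow\quad\operatorname{Re}T\ge\lambda_1\ \text{ w.h.p.}\tag{4.8}$$

### E. Approximate Eigenvalues

The most likely way to reverse a band changes only the real parts of the $\xi_j$, on average. Near such a band, $T$ resembles a self-adjoint operator.

*Lemma 6:* Let $\kappa>0$ and $\lambda_1>\ell(\kappa)$. There is a real constant $\lambda_0<\lambda_1$ with the following property. For each $\delta>0$ there is $R'$ such that, w.h.p., some interval $J$ of length $2R'$ satisfies
$$\min_{\|w\|=1}\|(T(\nu')-\lambda_0)w\|\le\delta\tag{4.9}$$
for every $N$-periodic, $B$-bounded measure $\nu'$ that agrees with $\nu$ on $J$.

*Proof:* Choose $\kappa_2\in(0,\kappa)$ with $\ell(\kappa_2)<\lambda_1$.

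*Step 1: A limiting profile.* We construct a real measure $\sigma$, a unit vector $\psi\in\mathcal B_1$, and $\lambda_0<\lambda_1$ such that
$$\int\psi\bar\phi\,d\sigma=\lambda_0\int\psi\bar\phi\,du\qquad(\phi\in\mathcal B_1).\tag{4.10}$$

If $c=0$, let $\omega\in[0,\pi]$ maximize $\beta$. Take $\lambda_0=-\kappa_2\beta(\omega)$, $\sigma=\lambda_0\delta_0$, and $\psi(u)=\int_0^1e^{2\pi iuv}dv$.

If $c>0$, choose $\omega\in[0,\pi]$ and $p$ for which the supremum in (4.7), at $k=\kappa_2$, is below $\min\{\lambda_1,cS_0\}$. Drop the subscripts on $G$ and $\Lambda$. The integral
$$G(\theta)-\theta G'(\theta)=\int[\Lambda(\theta p)-\theta p\Lambda'(\theta p)]\,du$$
has a nonnegative integrand and vanishes at $\theta=0$. It diverges at the other end of the admissible interval, because $(\|p\|_\infty-p)^{-1}$ is not integrable near a maximum of the smooth function $p$. Choose $\theta$ so that $c(G-\theta G')=\kappa_2$, and put $d\sigma=c\Lambda'(\theta p(u))\,du$. Then
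$$\int p\,d\sigma=cG'(\theta)=\frac{cG(\theta)-\kappa_2}\theta<\min\{\lambda_1,cS_0\}.$$
The density of $\sigma$ tends to $cS_{yx}(\omega)\ge cS_0$ at infinity. So the form $\int|\phi|^2d\sigma$ on $\mathcal B_1$ is this multiple of the identity plus a compact self-adjoint operator. Its minimum is therefore an eigenvalue $\lambda_0<\lambda_1$, which gives (4.10).

*Step 2: Transfer to finite $N$.* Suppose that $N$-periodic, $B$-bounded measures $\nu_N$ have translates converging vaguely to $\sigma$. We claim that the smallest singular value of $T(\nu_N)-\lambda_0$ tends to zero. Translation conjugates $T(\nu_N)$ by a unitary matrix, so we may replace $\nu_N$ by these translates, which are $2B$-bounded.

Take a unit vector $\psi_1\in\mathcal B_1$ near $\psi$, with $\tilde\psi_1$ smooth and compactly supported in $(0,1)$. By Poisson summation, $\sum_k\psi_1(u+kN)=\hat w_N(u)$ for vectors with $\|w_N\|\to1$. For any unit vectors $v_N$,
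$$v_N^*(T(\nu_N)-\lambda_0)w_N=\int_{\mathbb R}\psi_1\overline{\hat v_N}\,(d\nu_N-\lambda_0\,du).$$
The entire functions $\hat v_N$ satisfy $|\hat v_N(z)|\le\max\{1,e^{-2\pi\operatorname{Im}z}\}$ and have unit energy over a period. By the Montel and Paley–Wiener theorems, every subsequence has a further subsequence converging locally uniformly to some $\phi\in\mathcal B_1$ with $\|\phi\|\le1$. Since $\psi_1$ decays rapidly, the integrals converge along it. By (4.10) and (3.2), their limit is $O(\|\psi_1-\psi\|)$. This proves the claim.

A diagonal argument now gives $\delta'>0$ and finitely many smooth functions $h_i$, supported in some $(-R',R')$, such that for large $N$, (4.9) holds whenever
$$Z_a(\nu'):=\max_i\Big|\int h_i(u-a)\,d\nu'(u)-\int h_i\,d\sigma\Big|\le2\delta'$$
for some $a$. It remains to find $a$ with $Z_a(\nu)\le2\delta'$.

*Step 3: The profile occurs.* Choose $\lfloor N/\ln N\rfloor$ centers $a$ among the points $u_j$. Arrange that the intervals $[a-R',a+R']$ occupy disjoint sets of cells inside $(0,N/2)$, and that $2\pi a/N\to\omega$ uniformly. We claim that, uniformly in $a$,
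$$\mathbb P(Z_a(\nu^\circ)\le\delta')\ge e^{-(\kappa_2+o(1))H}.\tag{4.11}$$

If $c=0$, require $|a_j|\le1$ and $\kappa_2H\le|b_j|^2\le\kappa_2H+1$ at the central line. This has probability at least $e^{-\kappa_2H}/C$, and (4.4) gives $\xi_j^\circ/H\to\lambda_0$. The other lines are independent of it, and their total variation tends to zero in probability.

If $c>0$, put $v_j=\theta p(u_j-a)$, and change the law of the lines in the interval by the density
$$\prod_j\exp\{-v_j\operatorname{Re}\xi_j^\circ+\Lambda_{\omega_j}(v_j)\}.$$
The variables $a_j,b_j$ remain independent circular Gaussians, now with variances $(1+\alpha v_j)^{-1}$ and $(1-\beta v_j)^{-1}$. So $\xi_j^\circ$ has bounded variance and the real mean $\Lambda_{\omega_j}'(v_j)$. Under the new law, Chebyshev's inequality gives $Z_a(\nu^\circ)\to0$ in probability. It also shows that $H^{-1}$ times the logarithm of the density tends in probability to
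$$c\int_{-R'}^{R'}[\Lambda(\theta p)-\theta p\Lambda'(\theta p)]\,du\le\kappa_2.$$
This proves (4.11).

To return to $\nu$, put $Y_a=\exp\{-(\ln N)^2(Z_a(\nu)-\delta')_+\}\le1$, and define $Y_a^\circ$ likewise. The $Y_a^\circ$ are independent. Lemma 3 gives, up to negligible terms and for $a\ne a'$,
$$\mathbb EY_a=(1+o(1))\mathbb EY_a^\circ,\qquad\mathbb EY_aY_{a'}=(1+o(1))\mathbb EY_a^\circ\,\mathbb EY_{a'}^\circ.$$
By (4.11), $\sum_a\mathbb EY_a\ge N^{1-\kappa_2/\kappa-o(1)}\to\infty$. Chebyshev's inequality then gives $\sum_aY_a\ge1$ w.h.p. Thus some $Y_a\ge1/N$, which forces $Z_a(\nu)\le\delta'+1/\ln N$. ∎

### F. True Eigenvalues

For a nonnormal matrix, (4.9) does not imply that there is an eigenvalue near $\lambda_0$. We obtain one by working so close to the edge that very few sites fail, and by showing that the failing sites interact weakly.

*Lemma 7:* Let $\kappa>0$, $\lambda'>\ell(\kappa)$, and $\epsilon>0$. W.h.p., there is a circle in $\operatorname{Re}z<\lambda'$ that encloses an eigenvalue of $T$, and on which $\|(T-z)^{-1}\|\le N^{\epsilon/4}$.

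*Proof:* Take $\kappa_*=\kappa/2$ in Section IV-D, and assume P1–P3. Replace $\nu$ by $\bar\nu$ on every irregular cell, and call the resulting matrix $T_0$. By (3.2) and (4.2), for large $N$,
$$\operatorname{Re}T_0\ge(L/H)S_0-\Delta\ge\lambda_*+2\Delta.$$
Write $\mathcal R_0=(T_0-z)^{-1}$ for $\operatorname{Re}z\le\lambda_*$. Let $r$ be given by Lemma 1 with $C_0=52Br_0$.

*Step 1: Decay of the resolvent.* We use the conjugation method of Combes and Thomas [11] with a polynomial weight. Fix a site $n_0$ and put $\varrho(u)=1+\operatorname{dist}(u,n_0)$. Let $Q$ be diagonal in the orthonormal basis $e(0),\dots,e(N-1)$, with entries $\varrho(n)$.

A $2B$-bounded measure $\nu'$ gives a factorization $T(\nu')=A^*UA$. Here $Aw=\hat w\in L^2([0,N),|\nu'|)$, $U$ multiplies by the phase of $\nu'$, and $\|A\|^2\le104B$. For $|s|\le1/4$, let $A_s=\varrho^sAQ^{-s}$. The kernel of $A_s-A$ is
$$[(\varrho(u)/\varrho(n))^s-1]\,e(u)^*e(n).$$
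Now $|e(u)^*e(n)|\le1/(2\operatorname{dist}(u,n))\le1/(2|\varrho(u)-\varrho(n)|)$. So the kernel is bounded in modulus by
$$C|s|\max\{\varrho(u),\varrho(n)\}^{-2/3}\min\{\varrho(u),\varrho(n)\}^{-1/3}.$$
Schur's test with the weight $\varrho^{-1/2}$ gives $\|A_s-A\|\le C\sqrt B|s|$.

Since $Q^sT(\nu')Q^{-s}=A_{-s}^*UA_s$, we can fix $s\in(0,1/4]$, depending only on $B$ and $\Delta$, such that $\|Q^{\pm s}T_0Q^{\mp s}-T_0\|\le\Delta$. Then $\|Q^{\pm s}\mathcal R_0Q^{\mp s}\|\le1/\Delta$.

Let $K_{\rm near}$ and $K_{\rm far}$ come from $2B$-bounded measures supported within a fixed distance $R$ of $n_0$, and at distance at least $D$ from $n_0$, respectively. The factorization bounds $\|Q^sK_{\rm near}\|$ and $\|K_{\rm near}Q^s\|$ by $C(1+R)^s$. It bounds $\|Q^{-s}K_{\rm far}\|$ and $\|K_{\rm far}Q^{-s}\|$ by $CD^{-s}$. Hence
$$\|K_{\rm far}\mathcal R_0K_{\rm near}\|+\|K_{\rm near}\mathcal R_0K_{\rm far}\|\le CN^{-\gamma s}.\tag{4.12}$$

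*Step 2: Isolating the failures.* The exponents $r,\gamma,s$ are now fixed. Choose $\eta>0$ with
$$\eta(r+1)<\min\{\gamma s,\epsilon/4\}.\tag{4.13}$$
Next choose $\kappa_1\in(\kappa_*,\kappa)$ with $1-\kappa_1/\kappa<\eta/2$, and then $\lambda_1$ with $\ell(\kappa)<\lambda_1<\min\{\ell(\kappa_1),\lambda'\}$. Use the tests of Lemma 5.

By P2 and part ii of that lemma, every failing site is more than $3D$ from $0$ and $N/2$. By iii and Lemma 3, a site at such a distance fails with probability at most $N^{-1+\eta/2}$. So w.h.p. at most $N^\eta$ sites fail.

Also, w.h.p. no failing site has an irregular cell outside its window but within distance $2D$. Indeed, independence in the Gaussian model and Lemma 3 bound the probability of this by $CN^{\eta/2}DN^{-4\gamma}\to0$.

Call the set of irregular cells in the window of a failing site a *group*. Each group is nonempty and has at most $r_0$ cells. Two groups are equal or disjoint, and every irregular cell outside a group is at distance at least $D$ from it and from its site. For the distinct groups, set
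$$K_i=T\big((\nu-\bar\nu)|_{\text{group }i}\big),\qquad T_i=T_0+K_i,\qquad T'=T-\sum_iK_i.$$
Then $\|K_i\|_1\le2Br_0$, so Lemma 1 applies to each $T_i$. The measures defining $T_i$ and $T'$ are $B$-bounded, since on each cell they equal $\nu$ or $\bar\nu$.

The measure defining $T'$ passes at every site. A window that meets a group has lost all its irregular cells, and every other window is unchanged and passed already. Hence $\operatorname{Re}T'\ge\lambda_1$.

*Step 3: One group has an eigenvalue.* Take $\lambda_0$ from Lemma 6 and put $d=(\lambda_1-\lambda_0)/2$. The disk $|z-\lambda_0|\le d$ lies in $\operatorname{Re}z<\min\{\lambda_*,\lambda'\}$. On this disk, $\mathcal R'=(T'-z)^{-1}$ has norm at most $1/d$.

Suppose that no $T_i$ has an eigenvalue within $d/2$ of $\lambda_0$. By Lemma 1, the inverses of $T'-\lambda_0$ and of all the $T_i-\lambda_0$ are bounded by a deterministic constant $C_1$. Take the interval $J$ of Lemma 6 for $\delta=1/(2C_1)$. If $J$ meets no group, the measure of $T'$ agrees with $\nu$ on $J$. If $J$ meets group $i$, it meets no other irregular cell, so the measure of $T_i$ agrees with $\nu$ on $J$. Both cases contradict (4.9).

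Thus, w.h.p., $T_iv=z_1v$ for some $i$, some unit vector $v$, and some $z_1$ with $|z_1-\lambda_0|\le d/2$. Then $v=-\mathcal R_0(z_1)K_iv$, and (4.12) gives
$$\|(T-z_1)v\|=\|(T-T_i)\mathcal R_0(z_1)K_iv\|\le CN^{-\gamma s}.\tag{4.14}$$

*Step 4: The eigenvalue persists.* Together the $T_i$ have at most $rN^\eta$ eigenvalues in $\operatorname{Re}z\le\lambda_*+\Delta/2$. So some circle about $\lambda_0$, with radius between $2d/3$ and $d$, stays at distance at least $N^{-\eta}/C$ from all their eigenvalues. On this circle, Lemma 1 gives $\|\mathcal R_i\|\le CN^{\eta r}$, where $\mathcal R_i=(T_i-z)^{-1}$.

Let $P=\mathcal R'+\sum_i(\mathcal R_i-\mathcal R_0)$. The resolvent identity gives
$$(T-z)P-I=-\sum_iK_i\mathcal R_0(T'-T_0)\mathcal R'-\sum_i(T-T_i)\mathcal R_0K_i\mathcal R_i.$$
Both $T'-T_0$ and $T-T_i$ come from irregular cells outside group $i$. By (4.12) and (4.13), the right side has norm at most $CN^{\eta(r+1)-\gamma s}\to0$. Hence, on the circle,
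$$\|(T-z)^{-1}\|\le2\|P\|\le CN^{\eta(r+1)}.$$
This is at most $N^{\epsilon/4}$ for large $N$. If $T$ had no eigenvalue inside the circle, the maximum principle would extend the displayed bound to $z_1$. By (4.13), this would contradict (4.14). ∎

### G. The Critical Period

The preceding lemmas combine to give the main result.

***Theorem:*** *Consider (2.1) with the random periodic input of Section II, under assumptions a–c. Let $N\to\infty$ with $t\ge N$ and $t/(N\ln N)\to\tau\in[0,\infty]$. Fix $\epsilon>0$. With probability tending to one, the following hold simultaneously for all $0<\mu\le t^{-1-\epsilon}$.*

1) *If $\tau>1/\mathcal I(q)$, the origin is locally exponentially stable.*
2) *If $\tau<1/\mathcal I(q)$, the origin is unstable. If $g$ is linear, $\|W_k\|$ grows exponentially from every initial condition outside a proper subspace.*

*Moreover, if $0<\tau<\infty$, then*
$$\min_i\operatorname{Re}\lambda_i(M)\ \longrightarrow\ \inf_{\omega,\,p\in\mathcal P}\ \sup_\theta\ \frac{G_{\omega,p}(\theta)-1/\tau}\theta\tag{4.15}$$
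*in probability. If $\tau=0$, then $\dfrac t{N\ln N}\min_i\operatorname{Re}\lambda_i(M)\to-\max_\omega\beta(\omega)$ in probability.*

*Proof:* By (4.3) and passage to subsequences, it is enough to analyze $M$ when $L\le N^{1/1000}$.

In case 1, $\kappa<c\mathcal I(q)$. Choose $\kappa_1$ between these numbers. Lemma 4 and (4.8) show that $\operatorname{Re}M\ge\lambda_1$ w.h.p., for a constant $\lambda_1>0$. The same holds in the range (4.3). Lemma 2 then gives
$$\|\Phi\|^2\le1-\mu't\big(2\lambda_1-2t^{-\epsilon/2}-Ct^{-3\epsilon/5}\big)<1.$$

In case 2, $\kappa>c\mathcal I(q)$, so $\ell(\kappa)<0$. Apply Lemma 7 with $\lambda'=0$. By Lemma 2, $\|(L/H)M_\mu-T\|\le N^{-\epsilon/2}$. No eigenvalue can cross the circle along the segment joining these two matrices. Hence $M_\mu$ has an eigenvalue with negative real part, and $\Phi$ has an eigenvalue with real part greater than one. For linear $g$, $\Phi$ is the exact transition matrix over a period, which gives the exponential growth.

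Finally, let $\tau<\infty$, so that $\kappa>0$. By (4.8), Lemma 7, and the continuity of $\ell$, we have $\min_i\operatorname{Re}\lambda_i(T)\to\ell(\kappa)$ in probability. Since $M=(H/L)T$, both limits follow. ∎

*Remarks:*

a) Ordinary LMS is persistently excited when at least $N$ of the $\hat x_j$ are nonzero. In the unstable range, Lemma 3 shows that each vanishes with probability $o(1)$. Thus for $t\ge2N$, the inputs in case 2 are w.h.p. persistently exciting in the usual sense. The instability is caused by the data function.

b) In case 2, $t=O(N\ln N)$. The conclusion therefore covers all $\mu\le N^{-1-\epsilon}$, for any fixed $\epsilon>0$. This is within a factor $N^\epsilon$ of the usual LMS step size scale $1/N$.

c) By (4.15) and Lemma 4, the limiting leftmost real part is strictly negative throughout $0<\tau<1/\mathcal I(q)$. The unstable mode of the averaged system grows at a rate of order $\mu$, the same order as the convergence rate predicted by $\mathbb EM$.

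## V. Interpretation of the Critical Period

The constant
$$c_4=\sup_{p\in\mathcal P}\int p^2\,du\approx0.687$$
is the fourth power of the $L^2\to L^4$ norm of the sine kernel, that is, the square of the constant $0.8288\ldots$ in [6]. It determines $\mathcal I$ when the distortion is severe. Mild distortion follows a different law.

*Lemma 8:* For every $q>0$,
$$\max\Big\{\frac{\ln(1+q)}{c_4},\ \frac{(\ln^+q)^2}4\Big\}\le\mathcal I(q)\le\frac q{c_4}.\tag{5.1}$$
Furthermore, $\mathcal I(q)\sim q/c_4$ as $q\to0$, and $\mathcal I(q)\sim\frac14(\ln q)^2$ as $q\to\infty$.

*Proof:* Since $\ln(1+v)\le v$, the supremum in (4.1) is at most $q/\int p^2$. This gives the upper bound.

Next take $\theta=1/c_4<2$. Then $v=q\theta p(2-\theta p)$ lies in $[0,q]$, and $\int v\,du\ge q/c_4$. Concavity gives $\ln(1+v)\ge v\ln(1+q)/q$. This proves the first lower bound, and with it the limit as $q\to0$.

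For the second lower bound, let $q>1$. Translate $p=|\phi|^2$ so that its maximum is at $0$, and take $\theta=1/p(0)$. The function
$$U(z)=\ln^+\big(q\theta|e^{-\pi iz}\phi(z)|^2\big)$$
is subharmonic, with $U(0)=\ln q$ and $U(z)\le C+2\pi|\operatorname{Im}z|$. The integral in (4.1) is at least $J=\int U(u)\,du$.

On the plane slit along the real rays $|u|\ge b$, the subharmonic function $U(z)-2\pi\operatorname{Re}\sqrt{b^2-z^2}$ is bounded above. The map $z\mapsto b/z$ carries harmonic measure at $0$ to the arcsine law on $[-1,1]$. Therefore
$$\ln q\le2\pi b+\frac1\pi\int_{-1}^1\frac{U(b/v)}{\sqrt{1-v^2}}\,dv.$$
Averaging over $0<b<b_0$ gives $\ln q\le\pi b_0+J/(\pi b_0)$. Minimizing over $b_0$ gives $J\ge\frac14(\ln q)^2$.

For the matching upper bound, let $q\ge1$ and $\sinh^2A=6q$. Use the transform of the Kaiser window,
$$\phi_A(u)=A\,\frac{\sinh\sqrt{A^2-\pi^2u^2}}{\sqrt{A^2-\pi^2u^2}}.$$
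Its largest modulus is $\sinh A$, and $e^{\pi iu}\phi_A\in\mathcal B_1$. Take $p$ proportional to $\phi_A^2$. Every admissible $\theta$ has $\theta\|p\|_\infty\le3$, so the integrand in (4.1) is at most $\ln(1+\phi_A^2)$.

For $|\pi u|\le A$, this is at most $2\sqrt{A^2-\pi^2u^2}+\ln(1+A^2)$. Elsewhere it is at most $\ln[1+A^2/(\pi^2u^2-A^2)]$. Integration gives $\mathcal I(q)\le A^2+O(A\ln A)$, and $A=\frac12\ln q+O(1)$. ∎

Thus the critical period behaves like $c_4N\ln N/q$ for small $q$, and like $4N\ln N/(\ln q)^2$ for large $q$. Making the data function more nearly linear lowers the critical period only slowly.

## VI. Examples

For i.i.d. inputs, $q=\rho^2/(1-\rho^2)$.

*Example 1 Revisited:* Here $\rho^2=2/\pi$ and $q=2/(\pi-2)$. By (5.1), $t_c$ lies between $0.39\,N\ln N$ and $0.68\,N\ln N$. Instability occurs below $t_c$ even though $\mathbb EM$ is a positive multiple of the identity.

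*Example 2 Revisited:* Here $\rho^2=3/5$ and $q=3/2$. The critical period lies between $0.45\,N\ln N$ and $0.75\,N\ln N$.

*Example 3 Revisited:* Here $\rho^2=1-4^{-b}$ and $q=4^b-1$. The coefficient $t_c/(N\ln N)$ is positive for every word length, and is asymptotic to $(b\ln2)^{-2}$ as $b\to\infty$. Quantization error decreases exponentially in $b$, while the critical period decreases only quadratically.

*Example 4 Revisited:* Normalize $x_k$ to unit variance, and write $y_k=ax_k+d_k$ with $a=\mathbb Ex_kf(x_k)>0$. By Bussgang's theorem [12], $S_{yx}=aS_x$ and $S_y=a^2S_x+S_d$. The Hermite expansion of $f$ expresses $S_d$ as a nonzero, nonnegative combination of convolution powers of $S_x$. Hence $S_d>0$, assumption c holds, and $q=\min_\omega a^2S_x/S_d$.

For instance, let $f=\operatorname{sgn}$, and let $x$ be a first-order moving average with lag one correlation $r_1\in(0,\frac12)$. Then
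$$S_x=1+2r_1\cos\omega,\qquad S_y=1+\tfrac4\pi\arcsin(r_1)\cos\omega.$$
As $r_1\to\frac12$, we get $q\sim\frac6\pi\min S_x$, and so
$$\frac{t_c}{N\ln N}\sim\frac{\pi c_4}{6\min S_x}\approx\frac{0.36}{\min S_x}.$$
A deep dip in the input spectrum can therefore make the critical period arbitrarily many times longer than it is for white data.

## VII. Conclusions

Under assumptions a–c, a long, slowly adapting filter with a nonlinear data function has a sharp transition in the period of a random training sequence. For periods between $N$ and the critical value $N\ln N/\mathcal I(q)$, instability is the typical outcome. Beyond that value, local exponential stability is typical. The theorem is asymptotic in $N$. It does not decide stability at $\tau=1/\mathcal I(q)$, and it does not cover inputs whose cross spectrum is complex.
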